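# WHEN CAN THE VISCOSITY TERM BE DROPPED? AN EXACT TEST FOR LEAST SQUARES PROBLEMS WITH POINTWISE PENALTIES IN $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract** A viscosity term is added to the forward–backward algorithm because the plain algorithm may converge only weakly. We determine which pointwise penalties on $L^2(0,1)$ make this precaution necessary. Let $\psi$ be a proper, lower semicontinuous, convex function on the line. We prove that the algorithm and its two-stage explicit version converge strongly for every solvable problem $\min \frac12\|Tx-b\|^2+\int\psi(x)$ if and only if $\psi$ is strictly convex with at least quadratic growth, or $\sum_L L^{-3}\log(1/\kappa_L)=\infty$. The numbers $\kappa_L$ measure the asymmetry of the scalar proximal map of $\psi$. When both conditions fail, a single problem with an injective Hilbert–Schmidt operator has an orbit that converges only weakly for each admissible choice of parameters. When arbitrary smooth convex data terms are allowed, the exact condition on a convex penalty, in any Hilbert space, is a Kadec–Klee property. Applications concern split feasibility and LASSO-type problems in $L^2(0,1)$.

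**Keywords** Forward–backward algorithm, strong convergence, viscosity method, LASSO, quasisymmetric function.

**MSC(2010)** 47H05, 47J25, 65J22, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given an inverse strongly monotone operator $A$ and a maximal monotone operator $B$ on $H$, one seeks a point $z$ with

$$0\in (A+B)z. \tag{1.1}$$

The *forward–backward algorithm* (FBA) for this inclusion is

$$x_{n+1}=S_nx_n,\qquad S_n=(I+r_nB)^{-1}(I-r_nA). \tag{1.2}$$

Under the usual conditions on $r_n$, it converges weakly whenever a solution exists.

To obtain convergence in norm, Cholamjiak, Suantai and Sunthrayuth [12] studied a viscosity explicit rule, which can be written as

$$\begin{cases} y_n=x_n+\mu_n(S_nx_n-x_n),\\ x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nG)S_ny_n.\end{cases} \tag{1.3}$$

Here $h$ is a contraction, $G$ is strongly positive, $\mu_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They proved strong convergence under suitable bounds on $\gamma$, $\mu_n$ and $r_n$, and applied the result to split feasibility and to the LASSO. Their numerical table also shows the cost of the viscosity term: an initially geometric decay of the error gives way to a decay of order $\alpha_n$. One would therefore like to know which problems need the term.

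Two classical mechanisms make it unnecessary. The first is compactness. It underlies the theorem of Daubechies, Defrise and De Mol [15] on weighted $\ell^p$ penalties, its extension by Combettes and Pesquet [13], and the demiregularity condition of [1]. The second is symmetry. Bruck [10] proved strong convergence for gradient flows of even convex functions, Okochi [19] relaxed exact evenness, and Baillon, Bruck and Reich [3] treated odd mappings.

In the opposite direction, Baillon [2], Güler [17] and Hundal [18] constructed orbits that converge only weakly. Such examples are now available for the FBA [14], the Douglas–Rachford algorithm [11], Cesàro means [6] and FISTA [16]. In all of them the convex function or set is built for the purpose, so they do not decide what happens for a penalty given in advance. Borwein, Sims and Tam [8] took up this issue for the positive cone, following Bauschke and Borwein [4], and obtained sufficient conditions.

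We settle the question for all problems of the form

$$\min_{x\in L^2(0,1)}\ \frac12\|Tx-b\|^2+\int_0^1\psi(x(\omega))\,d\omega, \tag{1.4}$$

where the convex function $\psi$ is fixed and the data $T,b$ are arbitrary. Theorem 3.1 gives a necessary and sufficient condition on $\psi$ for strong convergence of (1.2), and of (1.3) with $\alpha_n=0$. It shows that compactness and approximate symmetry are the only two mechanisms. The asymmetry may be unbounded, and a series test says exactly how fast it may grow. Theorem 3.2 shows that only compactness survives when the quadratic data term is replaced by an arbitrary smooth convex one. To our knowledge, neither characterization has appeared before.

## 2. Preliminaries and lemmas

We write $\Gamma_0(H)$ for the proper, lower semicontinuous, convex functions on $H$, and $t^+=\max\{t,0\}$. The letter $C$ denotes constants that do not depend on the running indices.

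Let $g\in\Gamma_0(H)$, let $f$ be convex with $\Lambda$-Lipschitz gradient, where $\Lambda>0$, and suppose that $F=f+g$ has a minimizer. Starting from $x_1\in\operatorname{dom}g$, define

$$p_n=\operatorname{prox}_{r_ng}(x_n-r_n\nabla f(x_n)),\qquad x_{n+1}=x_n+\theta_n(p_n-x_n). \tag{2.1}$$

The parameters are *admissible* if

(C1) $\theta_n\in[0,1]$, $r_n>0$ and $\bar r:=\sup_n r_n<2/\Lambda$;

(C2) $\sum_n\tau_n=\infty$, where $\tau_n:=\theta_nr_n$.

The FBA is the case $\theta_n=1$. One step of (1.3) with $\alpha_n=0$ consists of two steps of (2.1), with relaxations $\mu_n$ and $1$. Both methods enter $\operatorname{dom}g$ after one step, so the restriction on $x_1$ is harmless for them.

We use two standard facts [5]. For $0<r<2/\Lambda$, the map $\operatorname{prox}_{rg}(I-r\nabla f)$ is nonexpansive and fixes the minimizers of $F$. A sequence that is Fejér monotone with respect to a set, and has all its weak cluster points in that set, converges weakly.

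**Lemma 2.1.** *Let the parameters be admissible. Put $c=1-\bar r\Lambda/2$, $K=\bar r(2+1/c)$ and $\delta_n=F(x_n)-F(x_{n+1})$. Then $F(p_n)\le F(x_n)$ and, for all $w\in H$,*

$$c\,\theta_n\|x_n-p_n\|^2\le r_n\delta_n, \tag{2.2}$$

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2+2\tau_n(F(w)-F(x_n))+K\delta_n. \tag{2.3}$$

*For every minimizer $z$, both $\|p_n-z\|$ and $\|x_{n+1}-z\|$ are at most $\|x_n-z\|$. Moreover $\sum\tau_n(F(x_n)-\min F)<\infty$, and $\{x_n\}$ converges weakly to a minimizer.*

**Proof.** Add the subgradient inequality for $g$ at $p_n$ to

$$f(p_n)\le f(w)+\langle\nabla f(x_n),p_n-w\rangle+\tfrac\Lambda2\|p_n-x_n\|^2.$$

This gives

$$r_n(F(p_n)-F(w))\le\langle x_n-p_n,x_n-w\rangle-c\|x_n-p_n\|^2. \tag{2.4}$$

By convexity, $\theta_n(F(x_n)-F(p_n))\le\delta_n$. Thus $w=x_n$ gives $F(p_n)\le F(x_n)$ and (2.2). Expanding the square and using (2.4), we get

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2+2\tau_n(F(w)-F(p_n))+\theta_n\|x_n-p_n\|^2,$$

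and (2.3) follows. Summing (2.3) with $w=z$ gives the convergent series. Hence $F(x_n)\downarrow\min F$, and every weak cluster point is a minimizer. The remaining claims follow from the two facts above. □

In particular, strong convergence of a subsequence implies that of the whole sequence.

Given numbers $M_i\ge1$, condition (C2) allows us to cut the indices into consecutive *windows* $W_i=[n_i,n_{i+1})$ with

$$M_i\le\sum_{n\in W_i}\tau_n\le M_i+\bar r.$$

We call $M_i$ the length of $W_i$.

The next lemma produces bad orbits without computing them. It is a discrete form of the comparison behind the Brézis–Ekeland principle [9].

**Lemma 2.2.** *Let $z$ minimize $F$, and put $\Phi(y)=F(z+y)-F(z)$. Suppose that there are $R\in(0,1]$, unit vectors $e_j\rightharpoonup0$, vectors $w_j$ and summable numbers $\eta_j\ge0$ such that, for all large $j$,*

$$\|w_j-Re_j\|\le\eta_j,\qquad 2^j\Phi(w_j)\le\eta_j, \tag{2.5}$$

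$$\langle e_j-e_{j+1},y\rangle\le2^{j+2}\Phi(y)+\eta_j\qquad\forall y\in H. \tag{2.6}$$

*Then, for any admissible parameters, some sequence (2.1) does not converge strongly.*

**Proof.** Start at $x_1=z+w_l$ with $l$ large. Take windows of lengths $2^{j+2}$ for $j\ge l$, and put $\xi_j=x_{n_j}-z$. These vectors are bounded independently of $l$. Sum (2.3) over $W_j$ with $w=z+w_j$. Since $F(x_n)$ is nonincreasing,

$$\|\xi_{j+1}-w_j\|^2\le\|\xi_j-w_j\|^2+C\eta_j-2^{j+3}\Phi(\xi_{j+1})+K(\Phi(\xi_j)-\Phi(\xi_{j+1})).$$

Replacing $w_j$ by $Re_j$ only changes $C$. By (2.6),

$$\|\xi_{j+1}-Re_{j+1}\|^2-\|\xi_{j+1}-Re_j\|^2=2R\langle e_j-e_{j+1},\xi_{j+1}\rangle\le2^{j+3}\Phi(\xi_{j+1})+2\eta_j.$$

Adding and telescoping, we obtain $\|\xi_j-Re_j\|^2\le C\sum_{i\ge l}\eta_i$. For large $l$ this gives $\langle\xi_j,e_j\rangle\ge R/2$ for all $j\ge l$. Strong convergence would force $\langle\xi_j,e_j\rangle\to0$. □

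We take the vectors $e_j$ on a chain of quarter circles, as in Hundal's example [18]. Let $\{v_k\}$ be orthonormal, and let positive integers $i_k,N_k$ satisfy

$$i_{k+1}=i_k+N_k,\qquad N_k\le N_{k+1}\le2N_k,\qquad\sum_k1/N_k<\infty. \tag{2.7}$$

For $i=i_k+l$ with $0\le l<N_k$, put $N(i)=N_k$ and

$$e_i=\cos\frac{\pi l}{2N_k}\,v_k+\sin\frac{\pi l}{2N_k}\,v_{k+1},\qquad \nu_i=\frac{N(i)}2(e_{i+1}-e_i). \tag{2.8}$$

**Lemma 2.3.** *We have $e_i\rightharpoonup0$, $\|\nu_i\|\le1$ and $\sum_iN(i)^{-2}<\infty$. Moreover:*

(i) *$0\le\langle\nu_i,e_j\rangle\le1$ for $j>i$, and $\langle\nu_i,e_j\rangle=0$ for $j\ge i+3N(i)$;*

(ii) *$\sum_{i\ge j}2^{j-i}\langle\nu_i,e_j\rangle^2\le CN(j)^{-2}$.*

**Proof.** The first claims follow from (2.7) and $\|e_{i+1}-e_i\|\le2/N(i)$.

Let $i_k\le i<i_{k+1}$. For $i<j\le i_{k+1}$, the vector $e_j$ makes a smaller angle with $e_{i+1}$ than with $e_i$. For later $j$, only the $v_{k+1}$-components contribute to $\langle\nu_i,e_j\rangle$. They are nonnegative, and that of $e_j$ vanishes for $j\ge i_{k+2}$. This proves (i).

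For $i\ge j$,

$$|\langle\nu_i,e_j\rangle|\le|\langle\nu_i,e_i\rangle|+\|e_i-e_j\|\le\frac{1+2(i-j)}{N(j)},$$

which gives (ii). □

Now fix $\psi\in\Gamma_0(\mathbb R)$ and put

$$\rho(t)=t-\operatorname{prox}_\psi(t),\qquad\chi_s(t)=\rho(s+t)-\rho(s).$$

The function $\rho$ is nondecreasing and $1$-Lipschitz, and $\rho(t)=u$ if and only if $u\in\partial\psi(t-u)$.

• Let $L\ge1$ be an integer. A pair $(s,y)\in\mathbb R^2$ with $y\ne0$ is a *hinge of order $L$* if

$$|\chi_s(-y)|\ge2^L|\chi_s(Ly)|.$$

Thus $\rho$ varies much more on a short interval than on an adjacent long one.

• The *strength* of this hinge is $|\chi_s(-y)|/(1+|s|+|y|)$.

• We denote by $\kappa_L$ the supremum of the strengths of all hinges of order $L$, with $\sup\emptyset=0$. The sequence $\{\kappa_L\}$ is nonincreasing and lies in $[0,1]$. We agree that $\log(1/0)=\infty$.

• For $s\in\mathbb R$ and $p=s-\rho(s)$, put $d_s(t)=\psi(p+t)-\psi(p)-\rho(s)t$. This function is convex and nonnegative, and $d_s(0)=0$.

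**Lemma 2.4.** *Let $s,t,v\in\mathbb R$.*

(i) *$d_s(v)\ge\chi_s(t)(v-t)$. In particular, $d_s(t)\ge\frac t2\chi_s(\frac t2)$.*

(ii) *If $|\chi_s(t)|\le|t|/2$, then $d_s(\lambda t)\le\lambda t\chi_s(t)$ for $0\le\lambda\le1/2$.*

(iii) *The function $\psi$ is strictly convex on its domain if and only if $\rho$ is strictly increasing. Also, $\liminf_{|t|\to\infty}\psi(t)/t^2>0$ if and only if $\liminf_{|t|\to\infty}\rho(t)/t>0$.*

**Proof.** The number $a=\chi_s(t)$ belongs to $\partial d_s(t-a)$. Hence $d_s(v)\ge a(v-t+a)\ge a(v-t)$, which is (i).

The same inclusion gives $d_s(t-a)\le a(t-a)$. In (ii), the point $\lambda t$ lies between $0$ and $t-a$, so convexity applies.

For (iii), $\rho$ takes a value $u$ twice exactly when $\psi$ is affine with slope $u$ on an interval. Finally, $\rho$ is the derivative of the Moreau envelope $\min_p\{\psi(p)+\frac12(t-p)^2\}$. The envelope grows at least quadratically exactly when $\psi$ does. By convexity, this is equivalent to at least linear growth of its derivative. □

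The following scalar inequality is the key to the positive result.

**Lemma 2.5.** *Suppose that $\sum_LL^{-3}\log(1/\kappa_L)=\infty$. Then there are a set $J\subset\mathbb N$ and positive integers $L_j$ with the following properties, where $j'=j-L_j-2$.*

(i) *The intervals $[j',j)$, $j\in J$, are disjoint subsets of $[1,\infty)$, and $\sum_{j\in J}1/L_j=\infty$.*

(ii) *For every integer $i\ge0$ and all real $s,\sigma,t_j$, the number $a=\chi_s(\sigma)$ satisfies*

$$\sum_{j\in J,\ j'>i}\frac{(-at_j)^+}{L_j}\le2a\sigma+\sum_{j>i}\Big(2^{j-i+1}d_s(t_j)+2^{-i}4^{-j}(1+|s|+|\sigma|)|t_j|\Big). \tag{2.9}$$

**Proof.** The hypothesis forces $\kappa_L\to0$. For $j\ge1$, let $L_j$ be the least $L$ with $\kappa_L\le8^{-j}$. This sequence is nondecreasing, and $\#\{j:L_j\le L\}=\lfloor\log_8(1/\kappa_L)\rfloor$. Therefore

$$\infty=\sum_LL^{-3}\,\#\{j:L_j\le L\}\le2\sum_jL_j^{-2}.$$

Put $j_0=1$, and let $j_{m+1}$ be the least $j$ with $j'\ge j_m$, or $\infty$ if there is none. For $j_m\le j<j_{m+1}$ we have $L_j\ge\max\{L_{j_m},(j-j_m)/3\}$, so

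$$\sum_{j_m\le j<j_{m+1}}L_j^{-2}\le C/L_{j_m}.$$

Thus every $j_m$ is finite, and $J=\{j_m:m\ge1\}$ satisfies (i).

We turn to (ii), which is trivial if $a=0$. Replacing $\psi(t)$ by $\psi(-t)$ does not change $\kappa_L$, so we may assume $a<0$ and $\sigma<0$. Put $\varepsilon_j=2^{i-j}|a|$. By continuity, there are numbers

$$|\sigma|=\zeta_i>\zeta_{i+1}>\dots>0\quad\text{with}\quad\chi_s(-\zeta_j)=-\varepsilon_j.$$

Fix $j\in J$ with $j'>i$ and $t_j>0$, and put $y=\zeta_{j'}-\zeta_j$. There are three possibilities.

First, suppose that $\chi_s(t_j/2)\ge\varepsilon_j$. Then Lemma 2.4(i) gives $|a|t_j\le2^{j-i+1}d_s(t_j)$.

Second, suppose that $\chi_s(t_j/2)<\varepsilon_j$ and $t_j\ge2L_jy$. At the point $\tilde s=s-\zeta_j$ we have

$$|\chi_{\tilde s}(-y)|=(2^{L_j+2}-1)\varepsilon_j,\qquad0\le\chi_{\tilde s}(L_jy)\le2\varepsilon_j.$$

So $(\tilde s,y)$ is a hinge of order $L_j$, with strength at least $\varepsilon_j/(1+|s|+|\sigma|)$. Since $\kappa_{L_j}\le8^{-j}$, we get $|a|\le2^{-i}4^{-j}(1+|s|+|\sigma|)$.

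In the remaining case $t_j<2L_jy$, so $|a|t_j/L_j\le2|a|(\zeta_{j'}-\zeta_j)$. By (i), the sum of these last terms is at most $2|a|\zeta_i=2a\sigma$. Together, the three bounds give (2.9). □

## 3. Main results

For problem (1.4) we take $H=L^2(0,1)$, $f(x)=\frac12\|Tx-b\|^2$, $\Lambda\ge\|T\|^2$ and $g(x)=\int\psi(x)$. Recall from [5] that $g\in\Gamma_0(H)$, and that $u\in H$ belongs to $\partial g(z)$ exactly when $u(\omega)\in\partial\psi(z(\omega))$ a.e.

If $z$ is a solution, then $u=T^*(b-Tz)\in\partial g(z)$. With $s=z+u\in H$ we have $u=\rho(s)$ and

$$\Phi(y):=F(z+y)-F(z)=\frac12\|Ty\|^2+\int_0^1d_{s(\omega)}(y(\omega))\,d\omega. \tag{3.1}$$

**Theorem 3.1.** *Let $\psi\in\Gamma_0(\mathbb R)$. Consider the conditions*

(A) *$\psi$ is strictly convex on its domain and $\liminf_{|t|\to\infty}\psi(t)/t^2>0$;*

(B) $\displaystyle\sum_{L=1}^\infty L^{-3}\log(1/\kappa_L)=\infty$.

*If (A) or (B) holds, then for every bounded linear operator $T$ from $L^2(0,1)$ into a Hilbert space and every $b$ such that (1.4) has a solution, each sequence (2.1) with admissible parameters converges strongly to a solution.*

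*If both fail, there are an injective Hilbert–Schmidt operator $T:L^2(0,1)\to\ell^2$ and $b\in\ell^2$ with the following properties. Problem (1.4) has a unique solution. For any admissible parameters, some sequence (2.1) converges to it weakly but not strongly.*

**Proof of the first assertion.** Let $z$ be the weak limit of $\{x_n\}$, and use the notation of (3.1).

**Case 1.** Suppose that (A) holds. Put $y_n=x_n-z$, so that $\int d_s(y_n)\to0$. By Lemma 2.4, $d_s(t)>0$ for $t\ne0$. Hence a subsequence of $\{y_n\}$ tends to zero a.e.

For some $c_0>0$ we have $|\chi_s(t)|\ge|\chi_0(t)|-2|s|\ge c_0|t|-C-2|s|$. Lemma 2.4(i) then gives

$$t^2\le C\,(d_s(t)+1+s^2).$$

Thus $\{y_n^2\}$ is uniformly integrable. By Vitali's theorem the subsequence tends to zero in norm, and so does the whole sequence.

**Case 2.** Suppose that (B) holds. Put

$$a_n=\frac{x_n-p_n}{r_n}-T^*T(x_n-z),\qquad\sigma_n=p_n-z+a_n.$$

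By (2.1), $u+a_n\in\partial g(p_n)$. This means that $a_n=\chi_s(\sigma_n)$ a.e. We claim that

$$\sum_n\tau_n\|a_n\|^2<\infty,\qquad\sum_n\tau_n\langle a_n,\sigma_n\rangle<\infty. \tag{3.2}$$

The first series converges by Lemma 2.1, because $\|T(x_n-z)\|^2\le2\Phi(x_n-z)$. The second has nonnegative terms. Since $F(p_n)\le F(x_n)$,

$$\begin{aligned}\tau_n\langle a_n,p_n-z\rangle&=\theta_n\langle x_n-p_n,p_n-z\rangle-\tau_n\langle T(x_n-z),T(p_n-z)\rangle\\&\le\tfrac12\big(\|x_n-z\|^2-\|x_{n+1}-z\|^2\big)+2\tau_n\Phi(x_n-z).\end{aligned}$$

The right side is summable, which proves (3.2).

Take windows of lengths $4^i$ for $i\ge0$, and put

$$\xi_i=x_{n_i}-z,\qquad\Delta_i=\xi_{i+1}-\xi_i,\qquad\ell_i=4^i\Phi(\xi_i).$$

As $4^i\Phi(\xi_{i+1})\le\sum_{n\in W_i}\tau_n\Phi(x_n-z)$, the sequence $\{\ell_i\}$ is summable. Summing (2.3) over $W_i$ with $w=x_{n_i}$ gives $\|\Delta_i\|^2\le C\ell_i$.

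Let $J$, $L_j$ and $j'$ be as in Lemma 2.5. For $j\in J$, write

$$\|\xi_j\|^2-\langle\xi_j,\xi_0\rangle=\langle\xi_j,\xi_j-\xi_{j'}\rangle+\sum_{i<j'}\langle\xi_j,\Delta_i\rangle. \tag{3.3}$$

Since $\|\xi_j\|\le\|\xi_{j'}\|$, the first term on the right satisfies

$$\langle\xi_j,\xi_j-\xi_{j'}\rangle\le\tfrac12\|\xi_j-\xi_{j'}\|^2\le CL_j\sum_{j'\le i<j}\ell_i. \tag{3.4}$$

For the other terms we use $\Delta_i=-\sum_{n\in W_i}\tau_n\big(T^*T(x_n-z)+a_n\big)$. For $n\in W_i$ we have

$$\|T\xi_j\|\,\|T(x_n-z)\|\le2\sqrt{\Phi(\xi_i)\Phi(\xi_j)}.$$

Hence

$$\langle\xi_j,\Delta_i\rangle\le C2^{i-j}(\ell_i+\ell_j)+\sum_{n\in W_i}\tau_n\int(-a_n\xi_j)^+. \tag{3.5}$$

Apply (2.9) at almost every $\omega$, with $\sigma=\sigma_n(\omega)$ and $t_j=\xi_j(\omega)$, and integrate. The vectors $\xi_j$ and $p_n-z$ are bounded, so

$$\sum_{j\in J,\ j'>i}\frac1{L_j}\int(-a_n\xi_j)^+\le2\langle a_n,\sigma_n\rangle+\sum_{j>i}\Big(2^{1-i-j}\ell_j+C2^{-i}4^{-j}(1+\|a_n\|^2)\Big).$$

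Multiply by $\tau_n$, and sum over $n\in W_i$ and then over $i$. By (3.2), the total is at most

$$2\sum_n\tau_n\langle a_n,\sigma_n\rangle+C\sum_{i<j}\big(2^{i-j}\ell_j+2^i4^{-j}\big)<\infty.$$

Combining this with (3.3)–(3.5) and the disjointness of the intervals $[j',j)$, we obtain

$$\sum_{j\in J}\frac{\big(\|\xi_j\|^2-\langle\xi_j,\xi_0\rangle\big)^+}{L_j}<\infty.$$

Now $\sum_{j\in J}1/L_j=\infty$, while $\langle\xi_j,\xi_0\rangle\to0$ and $\|\xi_j\|$ is nonincreasing. It follows that $\|\xi_j\|\to0$, and so $x_n\to z$. □

**Proof of the second assertion.** The orbit will travel on $(0,1/2)$, in directions where the penalty is almost affine. It will be steered by hinges placed on small subsets of $(1/2,1)$.

**Step 1.** *The hinges.* For each $q\ge0$, choose a hinge of order $2^{q+3}$ whose strength $k_q$ is at least $\kappa_{2^{q+3}}/2$. Since (B) fails and $\{\kappa_L\}$ is monotone,

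$$\sum_q4^{-q}\log(1/k_q)<\infty. \tag{3.6}$$

Put $h_q=\lceil64\cdot2^q+8\log_2(1/k_q)\rceil$ and $i_1=h_0$. Let the sequence $\{N_k\}$ take the values $2^q$, $q=0,1,\dots$, in increasing order, with $2^q$ repeated $\lceil h_{q+1}/2^q\rceil$ times. Define $i_{k+1}=i_k+N_k$. Then (2.7) holds by (3.6), and $i\ge h_q$ whenever $N(i)=2^q$.

For $i\ge i_1$ with $N(i)=2^q$, let $(s_i,y_i)$ be the chosen hinge, and let $L_i=8N(i)$ now denote its order. Put $a_i=-\chi_{s_i}(-y_i)$, so that $0<a_i^2\le a_iy_i$. Define $m_i>0$ by

$$m_iL_ia_iy_i=2^{N(i)-i}. \tag{3.7}$$

Since $i\ge h_q$,

$$m_i(1+|s_i|+L_i|y_i|)^2\le\frac{m_iL_i^2a_i^2}{k_q^2}\le\frac{L_i2^{N(i)-i}}{k_q^2}\le2^{-3i/4}. \tag{3.8}$$

As $i_1\ge64$, we can choose disjoint sets $\Omega_i\subset(1/2,1)$ of measures $m_i$.

**Step 2.** *The almost affine directions.* Since (A) fails, Lemma 2.4(iii) leaves two possibilities.

Suppose first that $\rho$ is constant on $[s_0-4R,s_0+4R]$ for some $s_0$ and $0<R\le1/2$. By Lemma 2.4(ii), $d_{s_0}$ vanishes on $[-2R,2R]$. Let $v_k$ be orthonormal Rademacher functions supported on $(0,1/2)$. They have mean zero and modulus $\sqrt2$ there. The vectors (2.8) then satisfy $|e_j|\le2$.

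Otherwise $\liminf_{|t|\to\infty}\rho(t)/t=0$. Put $s_0=0$ and $R=1/2$, and choose $t_k$ with

$$\chi_0(t_k)/t_k+t_k^{-2}\le4^{-i_{k+1}}.$$

Let $v_k=t_k\mathbf 1_{E_k}$, where the sets $E_k\subset(0,1/2)$ are disjoint and have measures $t_k^{-2}$. By Lemma 2.4(ii), $\int d_0(\lambda v_k)\le\chi_0(t_k)/t_k$ for $0\le\lambda\le1/2$. Also $\int v_k=1/t_k$.

In both cases,

$$\int d_{s_0}(Re_j)+\Big(\int e_j\Big)^2\le C4^{-j}. \tag{3.9}$$

**Step 3.** *The problem.* Let $s=s_i$ on $\Omega_i$ and $s=s_0$ elsewhere. By (3.8), $s\in H$. Put $u=\rho(s)$ and $z=s-u$, so that $u\in\partial g(z)$. With $\nu_i$ from (2.8), define

$$c_i(x)=\frac1{m_iL_iy_i}\int_{\Omega_i}x,\qquad w_j=Re_j+R\sum_{i<j}\langle\nu_i,e_j\rangle L_iy_i\mathbf 1_{\Omega_i}.$$

Extend the $v_k$ and the normalized indicators of the $\Omega_i$ to an orthonormal basis $\{\phi_l\}$ of $H$. By Lemma 2.3(i), each $\phi_l$ is orthogonal to all but finitely many $w_j$. Hence there are $\epsilon_l>0$ with

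$$\sum_l\epsilon_l^2\Big(1+\sum_j2^j\langle\phi_l,w_j\rangle^2\Big)<\infty. \tag{3.10}$$

Let $Tx\in\ell^2$ have the coordinates

$$\langle u,x\rangle,\qquad2^{-i/2}\big(c_i(x)-\langle\nu_i,x\rangle\big)\quad(i\ge i_1),\qquad\epsilon_l\langle\phi_l,x\rangle\quad(l\ge1). \tag{3.11}$$

By (3.7),

$$2^{-i}\|c_i\|^2=\frac{2^{-N(i)}a_i}{L_iy_i}\le2^{-N(i)},$$

which is summable. Thus $T$ is Hilbert–Schmidt. The last group of coordinates makes it injective.

Obtain $b$ from $Tz$ by adding $1$ to the first coordinate. Then $T^*(b-Tz)=u\in\partial g(z)$. So $z$ is the unique solution, and (3.1) holds.

**Step 4.** *Verification of (2.5) and (2.6).* Only indices $i$ with $i<j<i+3N(i)$ occur in $w_j$. They satisfy $i>8j/9$, because $i\ge64N(i)$. Since $|\rho(s_i)|\le C(1+|s_i|)$, estimate (3.8) gives

$$\|w_j-Re_j\|^2+|\langle u,w_j-Re_j\rangle|\le C2^{-2j/3}. \tag{3.12}$$

So $\|w_j-Re_j\|$ is summable. We now check that each part of $\sum_j2^j\Phi(w_j)$ is finite.

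- The first coordinate of $T$ and the integral over $(0,1/2)$ are controlled by (3.9) and (3.12), as $u$ is constant on $(0,1/2)$.
- In the second group of (3.11), $c_i(w_j)-\langle\nu_i,w_j\rangle$ equals $0$ for $i<j$ and $-R\langle\nu_i,e_j\rangle$ for $i\ge j$. Lemma 2.3(ii) applies.
- The third group is controlled by (3.10).
- On $\Omega_i$ we have $w_j=\lambda L_iy_i$ with $0\le\lambda\le1/2$. Lemma 2.4(ii), the hinge inequality and (3.7) give
$$\int_{\Omega_i}d_s(w_j)\le2^{-L_i}m_iL_ia_iy_i=2^{-7N(i)-i}.$$
This integral vanishes unless $j<i+3N(i)$. The total contribution is at most $\sum_i2^{-4N(i)}<\infty$.

This proves (2.5).

Next, Lemma 2.4(i) gives $d_{s_i}(v)\ge-a_i(v+y_i)$ for all $v$. Integrating over $\Omega_i$, we find that every $x\in H$ satisfies

$$\Phi(x)\ge-2^{N(i)-i}\big(c_i(x)+1/L_i\big).$$

Hence $-c_i(x)\le2^i\Phi(x)+1/L_i$. By (3.11), we also have $(c_i(x)-\langle\nu_i,x\rangle)^2\le2^{i+1}\Phi(x)$. Therefore

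$$\langle e_i-e_{i+1},x\rangle=\frac2{N(i)}\big(c_i(x)-\langle\nu_i,x\rangle\big)-\frac2{N(i)}c_i(x)\le2^{i+2}\Phi(x)+\frac2{N(i)^2}.$$

This is (2.6), and Lemmas 2.1 and 2.2 complete the proof. □

We next allow nonquadratic data terms. The penalty and the Hilbert space may then be arbitrary. The sufficiency below is the familiar compactness argument (compare [1, 14]), and the point is the converse.

**Theorem 3.2.** *For $g\in\Gamma_0(H)$, the following statements are equivalent.*

(a) *For every convex $f$ with Lipschitz gradient such that $f+g$ has a minimizer, each sequence (2.1) with admissible parameters converges strongly.*

(b) *If $\partial g(z)\ne\emptyset$, $z_k\rightharpoonup z$ and $g(z_k)\to g(z)$, then $z_k\to z$.*

*If (b) fails, a single $f$ has an orbit that converges only weakly for each admissible choice of parameters.*

**Proof.** For $u\in\partial g(z)$, write $d(y)=g(z+y)-g(z)-\langle u,y\rangle$.

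Assume (b), let $x_n\rightharpoonup z$, and take $u=-\nabla f(z)$. Then $0\le d(x_n-z)\le F(x_n)-F(z)\to0$. Hence $g(x_n)\to g(z)$, and so $x_n\to z$.

Suppose that (b) fails at $z$, and take $u\in\partial g(z)$. Passing to a subsequence and scaling down, we find $y_k\rightharpoonup0$ with $\|y_k\|=2R$, $0<R\le1$ and $d(y_k)\to0$. Let $N_k=2^k$ and $i_1=1$ in (2.7). After passing to a sufficiently sparse subsequence, the Gram–Schmidt process gives orthonormal vectors $v_k$ with

$$\|y_k-2Rv_k\|+d(y_k)\le4^{-i_{k+1}}.$$

Define $w_j$ like $e_j$ in (2.8), with each $v_k$ replaced by $y_k/2$. Then $\|w_j-Re_j\|\le4^{-j}$, and $d(w_j)\le4^{-j}$ by convexity. Put

$$f(x)=-\langle u,x\rangle+\frac12\sum_i2^{-i}\big((-\langle\nu_i,x-z\rangle)^+\big)^2.$$

This function is convex with $1$-Lipschitz gradient, and $z$ minimizes $f+g$. By Lemma 2.3,

$$2^j\Phi(w_j)\le C\big(2^{-j}+N(j)^{-2}\big).$$

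Moreover,

$$\langle e_j-e_{j+1},y\rangle=-\frac2{N(j)}\langle\nu_j,y\rangle\le2^{j+1}\Phi(y)+N(j)^{-2}.$$

Lemma 2.2 applies. □

Three remarks are in order.

(1) In the counterexamples, the second stage of (1.3) cannot replace the viscosity term, whatever the values of $\mu_n$.

(2) The two theorems have different answers. The penalty $\int|x|^p$ with $1<p<2$ violates (b) at $z=0$, as normalized indicators of small sets show. By Corollary 4.3 below, it nevertheless needs no viscosity for least squares.

(3) Theorem 3.1 concerns all operators $T$ at once. A penalty that fails the test may still give strong convergence for a particular $T$.

## 4. Some Applications

We say that $\psi$ *needs viscosity* if both (A) and (B) fail, so that the second assertion of Theorem 3.1 applies.

### 4.1. The split feasibility problem

Let $D\subsetneq\mathbb R$ be a closed interval with nonempty interior, and let $C_D$ be the set of $x\in L^2(0,1)$ with values in $D$. If $\psi$ is the indicator function of $D$, then the FBA is the CQ algorithm

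$$x_{n+1}=P_{C_D}\big(x_n-r_nT^*(Tx_n-b)\big)$$

for the split feasibility problem $x\in C_D$, $Tx\in\{b\}$.

**Corollary 4.1.** *There is a consistent problem of this form, with $T$ injective and Hilbert–Schmidt, such that for any admissible parameters some sequence (2.1) converges only weakly.*

**Proof.** Here $\rho(t)=t-P_D(t)$. Let $s$ be an endpoint of $D$, and choose $\eta\ne0$ with $s+\eta\in D$. Then $(s,\eta/L)$ is a hinge of order $L$ and strength at least $1/(CL)$. These hinges satisfy (3.6), which is all that Step 1 requires. Taking $s_0$ in the interior of $D$, we get $u=0$. The first coordinate of $T$ is then zero, so we may replace $b$ by $Tz$ without changing the iteration. □

### 4.2. The LASSO problem and other penalties

**Corollary 4.2.** *If $\psi$ is affine on a nondegenerate interval but not on all of $\mathbb R$, then $\psi$ needs viscosity.*

**Proof.** Condition (A) fails. The function $\rho$ is constant near some point $s$, but $a=\chi_s(\sigma)\ne0$ for some $\sigma$. Choose a small $\eta$ with $a\eta<0$ and $d_s(\eta)=0$. If (B) held, then (2.9) with $i=0$ and $t_j=\eta$ would give $\sum_{j\in J}1/L_j<\infty$. This contradicts Lemma 2.5(i). □

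This covers the LASSO penalty $\lambda|t|$ with $\lambda>0$, the Huber penalty and the $\varepsilon$-insensitive penalty. In particular, the strong convergence of soft thresholding in $\ell^2$ [15] does not carry over to $L^2(0,1)$. The elastic net $\lambda|t|+\varepsilon t^2$ with $\varepsilon>0$ satisfies (A).

For the next result, recall the *quasisymmetry* condition of Beurling and Ahlfors [7], applied to the derivative of a differentiable $\psi$:

$$|\psi'(p)-\psi'(p-y)|\le M|\psi'(p+y)-\psi'(p)|\qquad\forall p,y\in\mathbb R. \tag{4.1}$$

**Corollary 4.3.** (i) *Condition (4.1) implies (B).*

(ii) *Let $1\le p\le q<\infty$. The penalty $\psi(t)=(t^+)^p+((-t)^+)^q$ does not need viscosity if and only if $p\ge2$ or $p=q>1$.*

(iii) *The entropy $t\log t-t$ on $[0,\infty)$ and the function $\sqrt{1+t^2}$ need viscosity.*

**Proof.** (i) Let $(s,y)$ be a hinge of order $L\ge2$, and put $p=s-\rho(s)$. Recall that $\rho=\psi'\circ\operatorname{prox}_\psi$. The point $\operatorname{prox}_\psi(s-y)$ lies between $p$ and $p-y$, while $\operatorname{prox}_\psi(s+Ly)$ lies at or beyond $p+y$. Hence

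$$|\chi_s(-y)|\le M|\chi_s(Ly)|\le M2^{-L}|\chi_s(-y)|.$$

So $\kappa_L=0$ once $L\ge2$ and $2^L>M$.

(ii) If $p\ge2$, then (A) holds. If $p=q>1$, the ratio of the two increments in (4.1) is a positive continuous function of the base point divided by $y$, and it tends to $1$ at infinity. So (4.1) holds. If $p=1$, Corollary 4.2 applies.

It remains to consider $1<p<2$ and $p<q$, where (A) fails. We have $\rho(0)=0$ and $\rho(t)\le pt^{p-1}$ for $t>0$. For $y\ge2$ we have $|\rho(-y)|\ge(y/2)^m$, where $m=\min\{q-1,1\}>p-1$. Thus $(0,2^{CL})$ is a hinge of order $L$ if $C$ is large. This gives $\log(1/\kappa_L)=O(L)$, so (B) fails.

(iii) Both functions violate (A). For the entropy, $\rho(1)=0$, and for $y>0$ we have $\rho(1-y)\le1-y$ and $\rho(1+y)\le\log(1+y)$. So $(1,8^L)$ is a hinge of order $L$ and strength at least $1/2$.

For $\sqrt{1+t^2}$, we have $\rho(0)=0$ and $0\le1-\rho(t)\le\frac12(t-1)^{-2}$ for $t>1$. So $s=y=2^L+1$ gives a hinge of order $L$ and strength at least $2^{-L-3}$. In both cases (B) fails. □

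## 5. Example

The following family shows that (B) is strictly weaker than bounded asymmetry, and it locates the transition.

**Example 5.1.** For $0<\beta<1$, define $\rho$ by $\rho(0)=0$ and

$$\rho'(t)=(1+|t|)^{-1/2}\exp\big(-(\log(1+t^+))^\beta\big).$$

Since $t-\rho(t)$ is nondecreasing and $1$-Lipschitz, it is the proximal map of some $\psi\in\Gamma_0(\mathbb R)$ [13]. Condition (A) fails. We show that *this penalty needs viscosity exactly when $\beta>1/2$.*

Let $(s,y)$ be a hinge of order $L$, and put $S=1+|s|+|y|$. Considering the cases $|y|\le(1+|s|)/2$ and $|y|>(1+|s|)/2$ separately gives the first of the bounds

$$|\chi_s(-y)|\le12|y|S^{-1/2},\qquad|\chi_s(Ly)|\ge|y|S^{-1/2}e^{-(\log S)^\beta}.$$

The second is immediate from the formula for $\rho'$. Hence $2^L\le12e^{(\log S)^\beta}$, and the strength is at most $12S^{-1/2}$. Thus $\log(1/\kappa_L)\ge L^{1/\beta}/C$ for large $L$.

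Conversely, for $y\ge4$ we have $|\rho(-y)|\ge\sqrt y$. Splitting the integral of $\rho'$ at $\sqrt y$ gives

$$\rho(Ly)\le2y^{1/4}+2\sqrt{Ly}\;e^{-(\frac12\log y)^\beta}.$$

So $(0,y)$ is a hinge of order $L$ when $\log y=CL^{1/\beta}$ with $C$ large. Its strength is at least $\sqrt y/(1+y)$.

Therefore $\log(1/\kappa_L)$ is comparable to $L^{1/\beta}$ for large $L$. Condition (B) holds exactly when $\sum L^{1/\beta-3}=\infty$, that is, when $\beta\le1/2$.

## 6. Conclusions

For least squares problems on $L^2(0,1)$ with a scalar pointwise penalty, the viscosity term can be dropped for all data exactly when the penalty is strictly convex with at least quadratic growth, or passes the series test (B). The answer is the same for the forward–backward algorithm and the two-stage explicit rule, and it does not depend on the admissible parameters. For general smooth convex data terms, the exact condition is the Kadec–Klee property of Theorem 3.2. The corresponding least squares classifications for vector-valued integrands and for separable penalties on $\ell^2$ are not obtained here.
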